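# The best degree of approximation by periodic neural networks with integer weights

Claude

*Autonomous unpublished manuscript*

Let φ be a 2π-periodic, square integrable function, and consider networks with one hidden layer of $n$ neurons $\phi(\mathbf w\cdot\mathbf x+b)$, where $\mathbf w\in\mathbf Z^s$. We determine how small the choice of φ can make the mean square error on the periodic Sobolev ball of order $r>0$, when the parameters are subject to no bound and no continuity condition. For $s\ge2$ the exact order is $n^{-r/s}$, with constants independent of $s$, and the cosine is optimal. For $s=1$ the cosine is not optimal. The exact order is then $(n\log\log n)^{-r}$, and a single entire function attains it for all $r$.

## 1. Introduction

Mhaskar and Micchelli [1] studied the approximation of periodic functions by networks

$$\sum_{k=1}^n a_k\phi(\mathbf w_k\cdot\mathbf x+b_k),\qquad a_k,b_k\in\mathbf R,\quad \mathbf w_k\in\mathbf Z^s, \tag{1.1}$$

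with a periodic activation function φ. Their construction uses several neurons to imitate each exponential. Together with a lower bound based on [2], this led them to regard $e^{ix}$, or equivalently $\cos x$, as the best periodic activation function. That lower bound assumes that the parameters depend continuously on the target function. Integer weights, however, cannot vary continuously on a convex class without being constant. It is therefore natural to ask whether the exponential is best when this assumption is dropped.

We answer this question for mean square approximation on Sobolev classes. In two or more variables, no activation function improves on the order given by the cosine. In one variable, a suitable activation function reproduces every trigonometric polynomial of degree $L$, to a fixed relative accuracy, with $\mathcal O(L/\log\log L)$ neurons. No activation function does so with a smaller order. The quantity behind both statements is the number of divisors of a frequency.

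Upper bounds for periodic activation functions were developed further in [3, 4], and rates for the cosine are found in [5, 6]. These bounds do not improve on trigonometric approximation. Much faster rates are possible for special activation functions if real weights [7] or many layers [8] are allowed, but neither is available in (1.1). The closest lower bounds without a continuity assumption concern particular activation functions [9], or translates of one periodic function without dilations [10]. They lose a power of $\log n$, and so cannot detect the effect found here. Our lower bound loses no logarithm and holds for every φ.

The construction uses several familiar ideas: the greedy iteration of Jones [11], the approximation of matrices by rectangles as in Frieze and Kannan [12], and the control of lacunary phases by the digits of one real number (compare [8]). In the lower bound we count separated points on a complex variety by comparing volumes, a device used by Gromov [13].

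We state the results in Section 2 and prove them in Section 3.

## 2. Main results

We write $L^2_s$ for the real, square integrable functions that are 2π-periodic in each of $s$ variables, and $\|\cdot\|$ for the $L^2$ norm with respect to normalized Lebesgue measure. For $\phi\in L^2_1$, let $E_{\phi,n,s}(f)$ be the distance in this norm from $f$ to the networks (1.1). For a class $K$, let $E_{\phi,n,s}(K):=\sup_{f\in K}E_{\phi,n,s}(f)$. The letters $c,C$ denote positive constants whose values may change. They are absolute unless a subscript indicates otherwise.

For a finite, nonempty set $\Lambda\subset\mathbf Z^s\setminus\{\mathbf 0\}$, let $H_\Lambda$ be the space of real trigonometric polynomials with frequencies in $\Lambda\cup\{\mathbf 0\}$. We put

$$N_\phi(\Lambda,\epsilon):=\inf\{n:\ E_{\phi,n,s}(T)\le\epsilon\|T\|\ \text{ for all }T\in H_\Lambda\}. \tag{2.1}$$

In one variable we write $\Lambda_L:=\{\pm1,\dots,\pm L\}$.

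**Theorem 2.1** *There is an even function $\phi_*\in L_1^2$, which extends to an entire function and has $\hat\phi_*(1)\ne0$, such that for all integers $L\ge16$ and all $0<\epsilon\le1/2$,*

$$N_{\phi_*}(\Lambda_L,\epsilon)\le CL\min\Big\{1,\frac{\log(1/\epsilon)}{\log\log L}\Big\}. \tag{2.2}$$

We call Λ *star-shaped* if, for each $\mathbf k\in\Lambda$, it contains all nonzero lattice points of the segment from $-\mathbf k$ to $\mathbf k$. Let $\tau(\Lambda)$ be the average, over $\mathbf k\in\Lambda$, of the number of positive integers that divide every coordinate of $\mathbf k$. Thus

$$\tau(\Lambda)=\frac1{|\Lambda|}\sum_{j\ge1}|\Lambda\cap j\mathbf Z^s|. \tag{2.3}$$

**Theorem 2.2** *Let $s\ge1$, let Λ be star-shaped, and let $0<\epsilon\le1/2$. For every $\phi\in L^2_1$,*

$$N_\phi(\Lambda,\epsilon)\ge c\,|\Lambda|\,\frac{\log(1/\epsilon)}{\log(\tau(\Lambda)/\epsilon)}. \tag{2.4}$$

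Since $\tau(\Lambda_L)\le1+\log L$, the estimate (2.2) has the best possible order in both $L$ and $\epsilon$.

Let $\langle\mathbf k\rangle:=\max\{1,|k_1|,\dots,|k_s|\}$, and define the Sobolev ball

$$W^r_s:=\Big\{f\in L^2_s:\ \sum_{\mathbf k}\langle\mathbf k\rangle^{2r}|\hat f(\mathbf k)|^2\le1\Big\}.$$

**Corollary 2.3** *Let $r>0$ and $n\ge16$. With constants depending only on $r$,*

$$\inf_{\phi\in L^2_1}E_{\phi,n,s}(W^r_s)\asymp\begin{cases}(n\log\log n)^{-r},&s=1,\\ n^{-r/s},&s\ge2.\end{cases} \tag{2.5}$$

*These orders are attained by $\phi_*$ when $s=1$ and by the cosine when $s\ge2$.*

In one variable the cosine gives only the order $n^{-r}$, as one sees by normalizing $\sum_{k=1}^{2n}\cos kx$. We give two further applications.

**Example 1: Absolutely convergent Fourier series**

Let $SF^r_s$ be the class of $f\in L^2_s$ with $\sum\langle\mathbf k\rangle^r|\hat f(\mathbf k)|\le1$. The case $r=0$ is the unit ball considered in [1]. For $s\ge2$, $r\ge0$, and $n\ge16$, with constants depending only on $r$,

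$$\inf_\phi E_{\phi,n,s}(SF^r_s)\asymp n^{-1/2-r/s}, \tag{2.6}$$

and the cosine attains this order. Its upper bound is known [5, 6]. The point here is that the lower bound holds for every φ. For $s=1$ and $r>0$ the cosine gives the order $n^{-1/2-r}$, whereas

$$c_r(n\log\log n)^{-1/2-r}\le\inf_\phi E_{\phi,n,1}(SF^r_1)\le C_r\,n^{-1/2}(n\log\log n)^{-r}. \tag{2.7}$$

**Example 2: Uniform approximation**

Let $r\ge1$ be an integer, and let $f$ be a periodic $C^r$ function of one variable with $|f^{(r)}|\le1$. For all large $n$ there is a network $g$ with $n$ neurons and activation function $\phi_*$ such that

$$\max_x|f(x)-g(x)|\le C_r\Big(\frac{n\log\log n}{\log\log\log\log n}\Big)^{-r}. \tag{2.8}$$

The order in Jackson's theorem can therefore be improved in the uniform norm as well.

The idea of Theorem 2.1 is as follows. Suppose that the harmonics of φ lie in a suitable set of residue classes, of density $e^{-\mathcal O(t)}$. Then each threshold carries about $t$ useful digits, and a neuron does the work of about $t$ coefficients. The weights must spread this thin set of harmonics over nearly all frequencies. This is possible when a typical frequency has more than $e^{Ct}$ divisors, which permits $t\asymp\log\log L$.

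## 3. Proofs

The first lemma describes what the digits of a threshold can do. For integers $Q\ge16$ and $t\ge1$, and a nonempty set $S\subseteq\{1,\dots,t\}$, put

$$\theta_{Q,S}:=2\pi\sum_{l\in S}Q^{-l-1},\qquad u_{Q,S}(\mu):=\exp(iQ^\mu\theta_{Q,S})-1,\quad 1\le\mu\le t.$$

**Lemma 3.1** *We have $\sum_\mu|u_{Q,S}(\mu)|^2\le|S|$. For every complex $t\times t$ matrix $Y$ there are nonempty sets $S,S'$ such that*

$$\Big|\sum_{\mu,\nu}u_{16,S}(\mu)\,u_{27,S'}(\nu)\,Y_{\mu\nu}\Big|^2\ge c\,\frac{|S||S'|}{t}\sum_{\mu,\nu}|Y_{\mu\nu}|^2. \tag{3.1}$$

*Proof* For $y\in\mathbf C^t$, let $\mathcal M(y):=\max_S|S|^{-1/2}\,|\sum_{\mu\in S}y_\mu|$. Separating the positive and negative real and imaginary parts gives

$$\sum_{\mu\in S}|y_\mu|\le4\mathcal M(y)\sqrt{|S|}. \tag{3.2}$$

Let δ be the maximum of $(|S||S'|)^{-1/2}\,|\sum_{S\times S'}Y_{\mu\nu}|$. Consider a submatrix with $p$ rows and $q$ columns, and add its columns with random signs. The resulting vector $y$ has $\mathcal M(y)\le2\delta\sqrt q$, so $\sum|y_\mu|\le8\delta\sqrt{pq}$. By Khintchine's inequality, $\mathbb E|y_\mu|$ is at least half the Euclidean norm of row μ of the submatrix. Hence some row has norm at most $16\delta\sqrt{q/p}$. Likewise, some column has norm at most $16\delta\sqrt{p/q}$.

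Starting from $Y$, delete such a row and such a column alternately. Each deletion removes a squared norm of at most $256\delta^2$. Therefore

$$\sum|Y_{\mu\nu}|^2\le512\,t\,\delta^2. \tag{3.3}$$

Next, modulo 2π we have $Q^\mu\theta_{Q,S}\equiv2\pi\sum_{a\ge0}Q^{-a-1}1_S(\mu+a)$. The Euclidean norm of $u_{Q,S}$ is thus at most $2\pi\sqrt{|S|}/(Q-1)\le\sqrt{|S|}$. Moreover,

$$|u_{Q,S}(\mu)-(e^{2\pi i/Q}-1)1_S(\mu)|\le2\pi\sum_{a\ge1}Q^{-a-1}1_S(\mu+a).$$

If $S$ attains $\mathcal M(y)$, it follows from (3.2) that

$$\Big|\sum_\mu u_{Q,S}(\mu)y_\mu\Big|\ge\Big(\frac4Q-\frac{8\pi}{Q(Q-1)}\Big)\mathcal M(y)\sqrt{|S|}\ge\frac2Q\,\mathcal M(y)\sqrt{|S|}. \tag{3.4}$$

Take a rectangle $S_0\times S_0'$ attaining δ. Apply (3.4) with $Q=16$ to $y_\mu=\sum_{\nu\in S_0'}Y_{\mu\nu}$. This gives a set $S$ for which the vector $y'_\nu:=\sum_\mu u_{16,S}(\mu)Y_{\mu\nu}$ satisfies $\mathcal M(y')\ge\delta\sqrt{|S|}/8$. Now apply (3.4) with $Q=27$ to $y'$, and use (3.3). ■

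We turn to the divisors. Define multiplicative functions α and β by setting, for $a\ge1$,

$$\alpha(p^a)=\beta(p^a)=\binom{2a}a4^{-a}\quad(p\ge5),\qquad \alpha(p^a)=0,\quad\beta(p^a)=1\quad(p=2,3).$$

Since $\sum_{a\ge0}\binom{2a}a4^{-a}x^a=(1-x)^{-1/2}$, the formula

$$\pi_m(j):=\alpha(j)\beta(m/j)$$

defines a probability distribution on the divisors $j$ of $m$. Under $\pi_m$, the exponents of different primes in $j$ are independent, and $j$ is coprime to 6. If $p\ge5$ divides $m$ exactly once, then $p$ divides $j$ with probability $1/2$.

We use the following standard estimate. For multiplicative $f$ with $0\le f\le1$ and $x\ge2$,

$$\sum_{\substack{x-y<j\le x\\ j\equiv a\ (\mathrm{mod}\ q)}}f(j)\le\frac{Cy}{q\log x}\exp\Big(\sum_{p\le x}\frac{f(p)}p\Big). \tag{3.5}$$

We need it in two cases. For $q=1$ and $y=x$, it follows from [14, Theorem 01], uniformly in $f$. For $f=\alpha$, $q$ a power of 432, $(a,q)=1$, $\sqrt x\le y\le x$, and $q\le\sqrt y$, it is a case of Shiu's theorem [15].

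Let $B_v:=(2^v,2^{v+1}]$.

**Lemma 3.2** *There is $c_0\in(0,1)$ with the following property. For large integers ℓ, all but $C2^\ell/\log\ell$ of the integers $m\le2^\ell$ satisfy*

$$\pi_m\{j\equiv\pm3\ (\mathrm{mod}\ 8)\}=\tfrac12,\qquad \max_{v\in\mathbf Z}\pi_m(B_v)\le2^{-c_0\log\ell},\qquad \sum_{j\mid m}\pi_m(j)\beta(m/j)\le(3/4)^{c_0\log\ell}. \tag{3.6}$$

*Proof* Put $y_a:=\exp(e^{\Delta a})$, and let $\mathcal P_a$ be the set of primes $p\equiv\pm3\pmod 8$ in $(y_a,\sqrt{y_{a+1}}\,]$. By Mertens' theorem for progressions, we can fix Δ so large that $y_1>3$ and $\sum_{p\in\mathcal P_a}1/p\ge4$ for all $a\ge1$. We use the sets with $a\le V:=\lfloor\Delta^{-1}\log\log2^\ell\rfloor-1$.

Say that $m$ *misses* $\mathcal P_a$ if no prime of $\mathcal P_a$ divides $m$ exactly once. Fix at least $V/2$ of these sets. Apply (3.5) to the function that vanishes at their primes and equals 1 at all other prime powers. This shows that at most $C2^\ell e^{-2V}$ integers $m\le2^\ell$ miss all of the chosen sets. There are at most $2^V$ choices of sets.

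Thus, apart from $C2^\ell e^{-V}\le C2^\ell/\log\ell$ exceptions, $m$ has $u\ge V/2\ge c_0\log\ell$ prime factors $p_1<\dots<p_u$ with the following properties: each divides $m$ exactly once, each is at least 5 and is $\pm3$ modulo 8, and $p_{a+1}>p_a^2$.

Multiplication by $p_1$ exchanges the classes $\pm1$ and $\pm3$ modulo 8. This proves the first assertion. By induction, $p_{a+1}>2p_1\cdots p_a$, so distinct subproducts of $p_1\cdots p_u$ differ by a factor greater than 2. Once the exponents of the other primes in $j$ are fixed, at most one of the $2^u$ equally likely subproducts puts $j$ in $B_v$. This proves the second assertion. Finally, $\beta(m/j)\le2^{-\#\{a:\ p_a\nmid j\}}$, and the right side has mean $(3/4)^u$. ■

Put

$$\eta:=c_0/2,\qquad t_v:=\lfloor(c_0/100)\log v\rfloor,\qquad P_v:=432^{t_v+1}=16^{t_v+1}27^{t_v+1}.$$

The next lemma supplies the harmonics of $\phi_*$.

**Lemma 3.3** *There are a set $\mathcal V$ of positive integers and, for each $v\in\mathcal V$, an integer $\rho_v\equiv\pm3\pmod8$ and a set of integers $J_v\subset B_v$, with the following properties.*

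*(a) For $v\in\mathcal V$ we have $1\le t_v\le v/2$. If $v'<v$ also belongs to $\mathcal V$, then $v-v'\ge t_v$.*

*(b) The set $J_v$ lies in an interval of length $2^v/t_v$. It is the disjoint union of sets $J_v^{\mu\nu}$, $1\le\mu,\nu\le t_v$, whose elements satisfy*

$$j-\rho_v\equiv16^\mu\pmod{16^{t_v+1}},\qquad j-\rho_v\equiv27^\nu\pmod{27^{t_v+1}}. \tag{3.7}$$

*(c) For a constant $C_1$ and all large $v\in\mathcal V$, we have $|J_v^{\mu\nu}|\le\sigma_v:=C_12^v/(t_vP_v\sqrt v)$.*

*(d) For large ℓ, all but $C2^\ell/\log\ell$ of the integers $m\le2^\ell$ satisfy*

$$\sum_{\substack{v\in\mathcal V\\ \ell^\eta\le v<\ell}}P_v\sum_{\substack{j\in J_v\\ j\mid m}}\beta(m/j)\ge\frac12. \tag{3.8}$$

*Proof* Choose the following objects independently:

- numbers $\xi_v$, uniform on $[0,1]$;
- intervals $I_v$, uniform among the $t_v$ equal half-open subintervals of $B_v$;
- residues $\rho_v$, uniform among the $P_v/6$ units modulo $P_v$ that are $\pm3$ modulo 8;
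- variables $\zeta_j\in\{0,1\}$ with mean $\alpha(j)$.

The intervals and residues are needed only for $v\ge v_0$, where $v_0$ is large and fixed. Put $v\ge v_0$ in $\mathcal V$ if $\xi_v$ is the largest of $\xi_{v-t_v},\dots,\xi_{v+t_v}$. Let $J_v^{\mu\nu}$ consist of those $j\in I_v$ that satisfy (3.7) and have $\zeta_j=1$. Then (b) holds.

If $v'<v$ belong to $\mathcal V$, then almost surely $v-v'>t_{v'}$. When $v'\ge v/2$ we have $t_v\le t_{v'}+1$. Otherwise $v-v'>v/2\ge t_v$. This proves (a).

Condition on $I_v$ and $\rho_v$. The congruences (3.7) define one reduced residue class modulo $P_v$. By (3.5), the mean of $|J_v^{\mu\nu}|$ is at most $\sigma_v/2$ for a suitable $C_1$, and the variance does not exceed the mean. Chebyshev's inequality bounds the probability that (c) fails at $v$ by $2t_v^2/\sigma_v$. These bounds are summable, so (c) holds almost surely.

To prove (d), fix $m\le2^\ell$ satisfying (3.6). For $\ell^\eta\le v<\ell$, let $X_v$ be the term with index $v$ in (3.8), with $X_v=0$ if $v\notin\mathcal V$. Suppose that $j\in B_v$ is coprime to 6 and is $\pm3$ modulo 8. Each of the $t_v^2$ residues prescribed for $j-\rho_v$ in (3.7) is divisible by 48, so each corresponds to an allowed value of $\rho_v$. Hence

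$$\Pr(v\in\mathcal V,\ j\in J_v)=\frac1{2t_v+1}\cdot\frac1{t_v}\cdot\frac{6t_v^2}{P_v}\,\alpha(j)\ge\frac{2\alpha(j)}{P_v}.$$

It follows from (3.6) that, for large ℓ,

$$\sum_v\mathbb EX_v\ge2\Big(\frac12-(\ell^\eta+2)\,2^{-c_0\log\ell}\Big)\ge\frac34.$$

Also, $0\le X_v\le P_\ell\sum_{j\in B_v,\,j\mid m}\zeta_j\beta(m/j)$. Since $P_\ell^2\le C\ell^{c_0/8}$ and $\log(4/3)>1/4$, we obtain for large ℓ

$$\sum_v\mathbb EX_v^2\le P_\ell^2\Big(\sum_v\pi_m(B_v)^2+\sum_{j\mid m}\pi_m(j)\beta(m/j)\Big)\le\ell^{-c_0/10}. \tag{3.9}$$

For independent nonnegative variables $Z_v$, the inequality $e^{-z}\le1-z+z^2/2$, $z\ge0$, gives the usual bound

$$\Pr\Big(\sum Z_v\le\sum\mathbb EZ_v-x\Big)\le\exp\Big(-\frac{x^2}{2\sum\mathbb EZ_v^2}\Big).$$

The variables $X_v$ are independent within each residue class of $v$ modulo $q:=2t_\ell+1$. Apply the bound to each class with $x=1/(4q)$. By (3.9), the probability that (3.8) fails for $m$ is at most

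$$q\exp\big(-\ell^{c_0/10}/(32q^2)\big)\le\ell^{-3}$$

for large ℓ. By Markov's inequality, the probability that it fails for more than $2^\ell/\ell$ of the integers satisfying (3.6) is at most $\ell^{-2}$. The Borel–Cantelli lemma and Lemma 3.2 now give (d) almost surely. We fix an outcome for which (a)–(d) hold. ■

*Proof of Theorem 2.1* Let $\gamma_v:=\exp(-4^v)$ and

$$\phi_*(x):=\cos x+\sum_{v\in\mathcal V}\gamma_v\sum_{j\in J_v}\cos jx. \tag{3.10}$$

The coefficient of $\cos jx$ is at most $e^{-j^2/4}$ for $j>1$, so $\phi_*$ is entire. Every $j\in J_v$ is $\pm3$ modulo 8. Consequently,

$$\phi_*(x+\pi/4)+\phi_*(x-\pi/4)+\sqrt2\,\phi_*(x)=2\sqrt2\cos x. \tag{3.11}$$

Any term $a\cos(mx+b)$, including a constant, is thus represented exactly by three neurons. In particular, $3(L+1)$ neurons always suffice.

Increasing $L$ by a factor of at most 2, we may assume that $L=2^\ell$. By the preceding observation, we may also assume that ℓ is large and $\epsilon\ge1/\ell$. Put $t:=t_{\lceil\ell^\eta\rceil}$, so that $t\asymp\log\ell\asymp\log\log L$. Let $G$ be the set of integers $m$ with $L/t<m\le L-L/t$ that satisfy (3.8). At most $CL/t$ integers of $[0,L]$ lie outside $G$.

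*Step 1: A family of vectors.* Call a pair $(v,k)$ *admissible* if $v\in\mathcal V$, $\ell^\eta\le v<\ell$, $1\le k\le2^{\ell-v}$, and $kJ_v\subset[1,L]$. Given such a pair, a real number $b$, and nonempty sets $S,S'\subseteq\{1,\dots,t_v\}$, define a vector $A\in\mathbf C^L$, supported on $kJ_v$, by

$$A(kj):=\frac{e^{ijb}\,\big(e^{i(j-\rho_v)\theta_{16,S}}-1\big)\big(e^{i(j-\rho_v)\theta_{27,S'}}-1\big)}{\sqrt{\sigma_v|S||S'|}},\qquad j\in J_v. \tag{3.12}$$

On $J_v^{\mu\nu}$, the two factors in parentheses are $u_{16,S}(\mu)$ and $u_{27,S'}(\nu)$. Lemmas 3.1 and 3.3(c) show that the Euclidean norm $|A|$ is at most 1.

Let $F\in\mathbf C^L$ be supported on $G$, and let Γ be the maximum of $|\langle F,A\rangle|^2$ over the vectors (3.12). We claim that

$$\Gamma\ge c\,\frac tL\,|F|^2. \tag{3.13}$$

For an admissible pair, put $Y_{\mu\nu}(b):=\sum_{j\in J_v^{\mu\nu}}\overline{F(kj)}\,e^{ijb}$. The mean over $b$ of $\sum|Y_{\mu\nu}(b)|^2$ is $\sum_{j\in J_v}|F(kj)|^2$. Choose $b$ at which the mean is reached, and apply Lemma 3.1. This gives

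$$\sum_{j\in J_v}|F(kj)|^2\le Ct_v\sigma_v\Gamma\le\frac{C\,2^v}{P_v\sqrt v}\,\Gamma. \tag{3.14}$$

If $m\in G$ and $j\in J_v$ occurs in (3.8), then $(v,m/j)$ is admissible. Indeed, $m/j\le2^{\ell-v}$, and Lemma 3.3(b) gives $(m/j)\max J_v\le m(1+1/t)\le L$. Multiply (3.8) by $|F(m)|^2$, sum over $m\in G$, and use (3.14). Since (3.5) gives $\sum_{k\le x}\beta(k)\le Cx/\sqrt{\log x}$ for $x\ge2$, we obtain

$$\frac12|F|^2\le C\Gamma\sum_v\frac{2^v}{\sqrt v}\sum_{k\le2^{\ell-v}}\beta(k)\le C\Gamma L\sum_v\frac1{\sqrt{v(\ell-v)}}.$$

Here $v$ runs over $\mathcal V\cap[\ell^\eta,\ell)$. These indices are at least $t$ apart, so the last sum is at most $C(1/t+\ell^{-1/2})\le C/t$. This proves (3.13).

*Step 2: The greedy iteration.* Let

$$T(x)=a_0+\operatorname{Re}\sum_{m=1}^LF(m)e^{imx},\qquad\|T\|=1,$$

so that $|F|\le\sqrt2$. Put $F_0:=1_GF$. Given $F_q$, choose $A_q$ attaining the maximum Γ for $F_q$, and set

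$$c_q:=\langle F_q,A_q\rangle,\qquad F_{q+1}:=1_G\,(F_q-c_qA_q).$$

Then $|c_q|\le\sqrt2$, and by (3.13),

$$|F_{q+1}|^2\le|F_q|^2-|c_q|^2\le(1-ct/L)|F_q|^2.$$

After $M\le C(L/t)\log(1/\epsilon)$ steps, we have

$$\Big|1_G\Big(F-\sum_{q<M}c_qA_q\Big)\Big|\le\epsilon/2. \tag{3.15}$$

*Step 3: Realization by neurons.* Expanding (3.12), we see that $j\mapsto c_qA_q(kj)$ is a sum of four functions $ze^{ijb}$ on $J_v$. Here $|z|\le2$, since $\sigma_v\ge1$ for large $v$. All $j\in J_v$ lie in one odd class modulo 4, so $e^{ij\pi/2}=\omega i$ for a fixed sign ω. Consider the two neurons

$$\gamma_v^{-1}\big[(\operatorname{Re}z)\,\phi_*(kx+b)+\omega(\operatorname{Im}z)\,\phi_*(kx+b+\pi/2)\big].$$

Their output consists of three parts.

- The harmonics in $J_v$ contribute exactly $\operatorname{Re}\sum_{j\in J_v}ze^{ijb}e^{ijkx}$.
- By Lemma 3.3(a), the lower harmonics contribute only frequencies at most $k2^{v-t_v+1}\le2^{1-t}L\le L/t$. These lie outside $G$.
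- The higher harmonics contribute a function bounded by $C\gamma_v^{-1}\sum_{v'>v}2^{v'}\gamma_{v'}\le C\gamma_v$.

Add all $8M$ neurons. Since $M\le CL$ and $\epsilon\ge1/\ell$, the total contribution of the higher harmonics is bounded by $C2^\ell\exp(-4^{\ell^\eta})\le\epsilon/2$ for large ℓ. The rest of the output is a trigonometric polynomial of degree at most $L$. By (3.11), another $CL/t$ neurons make its coefficients agree exactly with those of $T$ at all frequencies in $[0,L]\setminus G$.

In view of (3.15), the resulting network $g$ satisfies

$$T-g=R+h,\qquad R\in H_{\Lambda_L},\qquad\|R\|\le\epsilon/2,\qquad\max|h|\le\epsilon/2. \tag{3.16}$$

It has at most $C(L/t)\log(1/\epsilon)$ neurons, which proves (2.2). ■

For the lower bound we recall three facts about complex algebraic varieties.

(i) For $1\le q\le M$, the Zariski closure in $\mathbf C^{2M+1}$ of the sums of $q$ vectors $a(1,z,\dots,z^{2M})$ is an irreducible cone of dimension $2q$ and degree $\binom{2M-q+1}q$. It is the cone over a secant variety of the rational normal curve [16, Chapter 1].

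(ii) Degrees multiply under Cartesian products. Taking the closure of a linear image increases neither dimension nor degree [17].

(iii) Let $X$ be an irreducible cone of complex dimension $d\ge1$, and let $\omega_{2d}$ be the volume of the unit ball in $\mathbf R^{2d}$. The $2d$-dimensional volume of $X$ in the ball of radius $R$ about the origin is $(\deg X)\,\omega_{2d}R^{2d}$. Its volume in a ball of radius $R$ about any of its points is at least $\omega_{2d}R^{2d}$. These are the theorems of Wirtinger and Lelong [18].

Take a maximal $\epsilon/2$-separated set in $X\cap\{|x|\le2\}$. The open balls of radius $\epsilon/4$ about its points are disjoint. By (iii), $X\cap\{|x|\le2\}$ is therefore covered by at most

$$(\deg X)(1+8/\epsilon)^{2d} \tag{3.17}$$

balls of radius $\epsilon/2$. This also holds for $X=\{0\}$.

*Proof of Theorem 2.2* Put $N:=|\Lambda|$ and $\tau:=\tau(\Lambda)$. For $\mathbf w\in\Lambda$, let $M_{\mathbf w}$ be the largest $j$ with $j\mathbf w\in\Lambda$. By (2.3), $\sum_{\mathbf w}M_{\mathbf w}=\tau N$.

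Associate with each network the vector in $\mathbf C^\Lambda$ of its Fourier coefficients. Since Λ is star-shaped, a neuron whose weight is not in Λ contributes nothing. Suppose that $n_{\mathbf w}$ neurons have weight $\mathbf w\in\Lambda$. At the frequency $j\mathbf w$ they contribute $\hat\phi(j)h_{\mathbf w}(j)$, where

$$h_{\mathbf w}(j):=\sum_{k:\ \mathbf w_k=\mathbf w}a_ke^{ijb_k},\qquad|j|\le M_{\mathbf w}.$$

Put $q_{\mathbf w}:=\min\{n_{\mathbf w},M_{\mathbf w}+1\}$. The vector $h_{\mathbf w}$ belongs to an irreducible cone of dimension at most $2q_{\mathbf w}$ and degree at most $\binom{2M_{\mathbf w}+1}{q_{\mathbf w}}$. This cone is $\{0\}$ if $q_{\mathbf w}=0$, the whole space if $q_{\mathbf w}=M_{\mathbf w}+1$, and the cone in (i) otherwise.

The coefficient vector of the network is a fixed linear function of $(h_{\mathbf w})_{\mathbf w\in\Lambda}$. By (ii), the coefficient vectors of all networks with $n$ neurons lie in a finite union $\mathcal X$ of irreducible cones of dimension at most $2n$. By Vandermonde's identity, the sum of their degrees is at most

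$$\sum_{\sum q_{\mathbf w}\le n}\ \prod_{\mathbf w}\binom{2M_{\mathbf w}+1}{q_{\mathbf w}}\le\sum_{q\le n}\binom{3\tau N}q\le\big(e(1+3\tau N/n)\big)^n. \tag{3.18}$$

Suppose now that $n$ has the property in (2.1). The members of $H_\Lambda$ with mean zero correspond isometrically to a real $N$-dimensional subspace of $\mathbf C^\Lambda$. Each point of its unit ball is within $\epsilon$ of $\mathcal X\cap\{|x|\le2\}$. Covering this unit ball by balls of radius $3\epsilon/2$ requires at least $(2/(3\epsilon))^N$ of them. Hence (3.17) and (3.18) give, with $y:=N/n$,

$$y\log\frac2{3\epsilon}\le1+\log\tau+\log(1+3y)+4\log(1+8/\epsilon).$$

For $\epsilon\le1/2$, the left side is at least $cy\log(1/\epsilon)$. The term $\log(1+3y)$ can be absorbed into it at the cost of an additive constant. Therefore $y\log(1/\epsilon)\le C\log(\tau/\epsilon)$, which is (2.4). ■

*Proof of Corollary 2.3* We begin with the upper bounds. For $s\ge2$, take the largest $L\ge0$ with $(2L+1)^s\le n$, and use the Fourier sum over $[-L,L]^s$. It is a cosine network with at most $n$ neurons, and its error is at most $(L+1)^{-r}\le3^rn^{-r/s}$.

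For $s=1$, write $f=\sum_{v\ge4}T_v$. Here $T_4$ contains the frequencies of modulus at most 16, and $T_v$, for $v>4$, contains those of modulus in $(2^{v-1},2^v]$. Then $\|T_v\|\le C_r2^{-vr}$. For $v\le\ell$, apply Theorem 2.1 to $T_v$ with

$$\epsilon_v:=2^{-1-(r+1)(\ell-v)}, \tag{3.19}$$

and discard the other terms. The total error is at most $C_r2^{-\ell r}$, and the number of neurons is at most

$$C_r\sum_{v=4}^\ell\frac{2^v(\ell-v+1)}{\log v}\le C_r\frac{2^\ell}{\log\ell}.$$

For large $n$, the largest ℓ that makes this at most $n$ satisfies $2^\ell\ge c_rn\log\log n$. Bounded values of $n$ affect only the constant.

For the lower bounds we find a star-shaped set $\Lambda\subset[-L,L]^s$ with $N_\phi(\Lambda,1/2)>n$ for every φ. If $s=1$, Theorem 2.2 shows that $\Lambda_L$ will do, with $L=\lceil Cn\log\log n\rceil$ and $C$ large.

If $s\ge2$, consider boxes $\Lambda=\{\mathbf k\ne\mathbf 0:|k_i|\le L_i\}$ with $L_1\ge\dots\ge L_s\ge L_1-1$ and $L_2\ge1$. Only $j\le L_1\le2L_2$ contribute to (2.3). For these $j$, counting in the first two coordinates gives

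$$|\Lambda\cap j\mathbf Z^s|\le4(|\Lambda|+1)/j^2.$$

Hence $\tau(\Lambda)\le8$, and $N_\phi(\Lambda,1/2)\ge c|\Lambda|$. Start with $(L_i)=(1,1,0,\dots,0)$, and repeatedly increase the first smallest entry by 1. Each step multiplies $|\Lambda|+1$ by at most 3. The first box with $c|\Lambda|>n$ therefore has $|\Lambda|\le Cn$. Since $(2L_1-1)^s\le|\Lambda|+1$, it also has $L:=L_1\le Cn^{1/s}$.

In either case, for each φ there is $T\in H_\Lambda$ with

$$\|T\|=1,\qquad E_{\phi,n,s}(T)>1/2. \tag{3.20}$$

Since $L^{-r}T\in W^r_s$, the lower bounds follow. ■

*Proof of the estimates in Examples 1 and 2* For $T$ as in (3.20), the Cauchy–Schwarz inequality gives $L^{-r}(|\Lambda|+1)^{-1/2}T\in SF^r_s$. This proves the lower bounds in (2.6) and (2.7).

For the upper bounds we argue as in [1, Theorem 3.1]. Represent exactly the $\lfloor n/6\rfloor$ pairs of frequencies $\pm\mathbf k$ for which $\langle\mathbf k\rangle^r|\hat f(\mathbf k)|$ is largest. This takes at most $n/2$ neurons, with either $\phi_*$ or the cosine. The remaining weighted coefficients are at most $C/n$ and have sum at most 1. The remainder thus belongs to $Cn^{-1/2}W^r_s$. If $r=0$ we discard it. Otherwise we apply Corollary 2.3 with the remaining neurons.

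For (2.8) we use a theorem of DeVore and Temlyakov [6]. If $R$ has degree at most $L$ and $1\le m\le L$, then some trigonometric sum with $m$ terms approximates $R$ uniformly within

$$Cm^{-1/2}\big(\log(eL/m)\big)^{1/2}\sum_k|\hat R(k)|.$$

Put $\lambda:=\log\log L$ and $m:=\lceil L/\lambda\rceil$, so that this bound is at most $C\lambda\|R\|$. Apply it to the polynomial $R$ in (3.16), with $\epsilon/(C\lambda)$ in place of $\epsilon$, and realize the real part of the sum by (3.11). It follows that each $T\in H_{\Lambda_L}$ is uniformly within $\epsilon\|T\|$ of a network with at most $CL\lambda^{-1}\log(\lambda/\epsilon)$ neurons.

By Jackson's theorem, $f$ is a constant plus a series $\sum_{v\ge4}T_v$, where $T_v$ has degree at most $2^v$ and $\max|T_v|\le C_r2^{-vr}$. The tolerances (3.19) now give a uniform error $C_r2^{-\ell r}$ with at most $C_r2^\ell\log\log\ell/\log\ell$ neurons. This proves (2.8). ■

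## 4. Conclusions

For networks with integer weights and mean square approximation on Sobolev classes, we have found the best order that any periodic activation function can give. The exponential attains it in every dimension $s\ge2$, with constants independent of the dimension. In one variable, the best activation function is worth a factor of order $\log\log n$ in the number of neurons.

The function $\phi_*$ is specially constructed, and its networks have very large coefficients. By [2], the gain cannot be obtained with a continuous choice of parameters. We have not determined whether familiar activation functions, such as periodic splines, give a similar gain. The two sides of (2.7) differ by a factor $(\log\log n)^{1/2}$, and we do not know whether the fourfold logarithm in (2.8) is needed.
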